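# Time Effects and Identification in Dynamic Panel Logit Models with Markovian Feedback and Continuous Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the fixed effects dynamic logit model in which a predetermined covariate follows an individual-specific, time-invariant Markov kernel. The kernel is nonparametric, subject to positivity and continuity conditions, and may be arbitrarily related to the fixed effect. We show that identification depends on the time effects in the outcome equation. For a continuous covariate with bounded connected support and a panel of unlimited length, a nonzero coefficient is identified under every heterogeneity distribution if and only if the time effects are not constant from the second period on. When they are constant, any two values of the coefficient can be made observationally equivalent. When they are distinct within periods 2–4 and within periods 6–8, ten periods identify state dependence and any nonconstant continuous covariate effect, whatever the covariate's support. The time effects need not be known. Without state dependence, distinct time effects in periods 2–4 make five periods sufficient, and four periods can fail.

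**JEL Codes:** C23, C25

**Keywords:** Dynamic Panel Logit, Fixed Effects, Predetermined Covariates, Markovian Feedback, Time Effects, Point-identification.

## 1 Introduction

Wages respond to past employment, prices to past purchases, and dosages to past symptoms. A binary choice model with such a covariate has to separate three sources of persistence: state dependence, permanent differences between individuals, and feedback from outcomes to later covariates. The covariate is often continuous and persistent, and its law of motion is likely to differ across individuals. This paper asks when its effect can be identified if that law is assumed to be Markovian and stable over time, but is given no functional form.

Under strict exogeneity the logit model is well understood. Chamberlain (1980, 1985) removes the fixed effect by conditioning on a sufficient statistic. Honoré and Kyriazidou (2000) combine state dependence with continuous covariates by matching covariate values across periods, which excludes time dummies. Functional differencing (Bonhomme, 2012) and the rational form of logit probabilities yield further restrictions, developed by Kitazawa (2022), Dano (2023), Honoré and Weidner (2025), and Dobronyi et al. (2021).

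With feedback, the general results are negative. Chamberlain (2023) gives a failure of identification in a short dynamic logit panel. Bonhomme, Dano and Graham (2023) show that, under unrestricted feedback, the coefficient of a binary covariate generally fails to be point-identified for any finite number of periods. They leave Markovian feedback as an open case. Bonhomme, Dano and Graham (2025) characterize the moment conditions that are robust to unrestricted feedback, and Bonhomme (2025) surveys the area.

The positive results add structure. Honoré and Lewbel (2002) use a special regressor. Arellano and Carrasco (2003) restrict the distribution of the individual effect given the history. Pigini and Bartolucci (2022) restrict the form of the feedback. A related literature identifies mixtures of Markov processes with finitely many types or under injectivity conditions (Kasahara and Shimotsu, 2009; Hu and Shum, 2012; Higgins and Jochmans, 2023).

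The closest work is Shin (2025). There each individual has her own Markov kernel on a finite set, and transition counts are sufficient for that kernel. The resulting conditional likelihood identifies state dependence but carries no information on the covariate. Shin also states a broader non-identification result for a binary covariate, which we do not use. The coefficient is recovered if the covariate does not depend on its own lag, or if the initial condition is independent of the heterogeneity. Continuous covariates are left for future research.

We keep the full first-order kernel, allow the initial condition to depend on the heterogeneity, and admit continuous covariates. Under the regularity conditions of Section 2.1, we obtain four results.

1. Without time effects, the coefficient of a continuous covariate with bounded connected support can be unidentified even in an infinitely long panel. Any two values, including values of opposite sign, can generate the same data (Proposition 1).
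2. If the time effects are distinct within periods 2–4 and within periods 6–8, ten periods identify state dependence and any nonconstant covariate effect. This holds for every covariate support and every heterogeneity distribution, with the time effects unknown (Proposition 2).
3. For a continuous covariate with bounded connected support, a nonzero coefficient and a panel of unlimited length, variation in the time effects after the first period is necessary and sufficient to guarantee identification (Proposition 3).
4. Without state dependence, and with distinct time effects in periods 2–4, five is the smallest number of periods that guarantees identification for all covariate supports (Proposition 4).

Time effects are usually an obstacle in dynamic logit models. They help here for the following reason. Moving a one-period change in the covariate from one date to another leaves the transition counts unchanged, and hence also the feedback probability. This is the Markov exchangeability of Diaconis and Freedman (1980), on which Shin's statistic also rests. With time effects, the move does change the outcome probabilities, so functional differencing can be carried out among paths that share the same counts.

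The identifying restriction is therefore that time effects enter the outcome equation but not the feedback kernel. With a continuous covariate, our formulas evaluate a density at repeated covariate values, as in Honoré and Kyriazidou (2000). We claim root-$N$ estimation only for finite supports.

Section 2 sets out the model and the negative result. Section 3 gives the identification results and extends them to absorbing outcomes and longer memory. Section 4 concludes. The appendices contain the proofs.

## 2 Failure of Point-identification without Time Effects

### 2.1 Model

Write $X_i^{s:t}=(X_{is},\dots,X_{it})$. We observe $(X_i^{1:T},Y_i^{0:T})$ for $i=1,\dots,N$, where $Y_{it}\in\{0,1\}$ and $X_{it}\in\mathcal X$. The covariate space $\mathcal X$ is a separable metric space. It carries a $\sigma$-finite Borel measure that gives positive mass to every nonempty open set, and densities are taken with respect to this measure. Finite sets, open subsets of $\mathbb R^p$, and products of the two are all covered.

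Outcomes satisfy

$$
Y_{it}=\mathbb 1\{\rho Y_{it-1}+\varphi(X_{it})+\delta_t+\alpha_i\ge u_{it}\},\qquad t\ge1, \tag{1}
$$

where $\varphi$ is continuous and the $\delta_t$ are time effects. The *linear model* has $\varphi(x)=x'\beta$. Shin (2025) studies the linear model with finite $\mathcal X$ and $\delta_t=0$.

Each individual has an unobserved *type* $\xi_i=(\alpha_i,g_i,\pi_i)$, made up of a fixed effect, a feedback kernel and an initial distribution.

**Assumption 2.1** (Random sampling). Types and observations are independent and identically distributed across individuals.

**Assumption 2.2** (Logistic errors). Given $(\xi_i,X_i^{1:t},Y_i^{0:t-1})$, the error $u_{it}$ has the logistic distribution function $F$.

**Assumption 2.3** (Markovian feedback). Given $\xi_i$, the pair $(Y_{i0},X_{i1})$ has density $\pi_i(y,x)$. For $t\ge2$, given $\xi_i$ and all earlier observations, $X_{it}$ has density $g_i(\cdot\mid X_{it-1},Y_{it-1})$. The kernel $g_i$ does not depend on $t$.

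**Assumption 2.4** (Regularity). There is an open set $\mathcal X^\circ$ of full measure, common to all types, on which $g_i$ is positive and jointly continuous, $\pi_i$ is continuous, and $\sum_yE[\pi_i(y,x)]>0$. The suprema of $g_i$ and $\pi_i$ over covariate values in any compact subset of $\mathcal X^\circ$ have finite moments of all orders.

For finite $\mathcal X$, Assumption 2.4 says only that transition probabilities are positive and that every covariate value occurs in the first period. The dependence among $\alpha_i$, $g_i$ and the initial condition is unrestricted.

**Definition.** A *structure* consists of $(\rho,\varphi,\delta)$ and a distribution of types satisfying Assumptions 2.1–2.4. Two structures are *equivalent* over $T$ periods if they give the same distribution of $(X_i^{1:T},Y_i^{0:T})$. They are equivalent over all periods if this holds for every $T$. A parameter is *identified* if it takes the same value in every structure equivalent to the true one.

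A constant can be moved from $\varphi$ to $\alpha_i$, so identification of $\varphi$ always means identification up to an additive constant. When a result concerns the linear model, or the model with $\rho=0$, competing structures belong to that model too. Conditions on the time effects are imposed only on the true structure.

Put $A_i=e^{\alpha_i}$, $D_t=e^{\delta_t}$ and $W(x)=e^{\varphi(x)}$. Let $w_i$ be the density of $(X_{i1},Y_{i1})$ given the type. The density of $(X_i^{1:T},Y_i^{1:T})$ is

$$
f(x^{1:T},y^{1:T})=E\left[w_i(x_1,y_1)\prod_{t=2}^T\frac{\big(A_iD_tW(x_t)e^{\rho y_{t-1}}\big)^{y_t}}{1+A_iD_tW(x_t)e^{\rho y_{t-1}}}\;\prod_{t=2}^Tg_i(x_t\mid x_{t-1},y_{t-1})\right]. \tag{2}
$$

By dominated convergence, $f$ is continuous when all covariate values lie in $\mathcal X^\circ$. When comparing two structures, we replace $\mathcal X^\circ$ by the intersection of their two sets, which is open and dense. Equivalent structures then have the same $f$ at *every* path in $\mathcal X^\circ$, including paths with repeated covariate values.

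The last product in (2) depends on the path only through its *transition counts*, the number of occurrences of each triple $(x_{t-1},y_{t-1},x_t)$. These counts are Shin's sufficient statistic for the feedback process.

### 2.2 Observational Equivalence with a Continuous Covariate

With finite support and positive transition probabilities, every individual visits every covariate value infinitely often. In the absence of time effects, an infinite time series then reveals $\beta$. With a continuous covariate even this can fail.

**Proposition 1.** *Consider the linear model with $\mathcal X$ a bounded connected open subset of $\mathbb R^p$, under Lebesgue measure. Suppose that $\delta_2=\delta_3=\cdots$. For every $\rho$ and every pair $\beta\ne\tilde\beta$, there are structures with parameters $(\rho,\beta,\delta)$ and $(\rho,\tilde\beta,\delta)$ that are equivalent over all periods. In both structures $\alpha_i$ has a density.*

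The proof is in Appendix B. Its core is a population with two types, in which the current covariate and lagged outcome determine the posterior probability of each type. Feedback splits the updated posterior into new posteriors, as in Aumann and Maschler (1995), and each type's kernel is a Doob transform of the observed kernel. We arrange one observed kernel that splits the posteriors of both structures at once. The construction uses covariate values at which the choice probabilities of the two structures cross, much like the uninformative price in McLennan (1984).

**Remark 2.1.** Proposition 1 asserts failure for some type distributions, not for all. The kernels it uses are positive but are not bounded away from zero. The next section gives identification over the same class of type distributions, so the difference between the two conclusions is due to the time effects alone.

## 3 Identification under Time Effects

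### 3.1 Identification via Excursions

Fix $a,b\in\mathcal X^\circ$. An *excursion* to $b$ at date $s$ is the pattern $(x_{s-1},x_s,x_{s+1})=(a,b,a)$. Consider the following three paths, with outcomes equal to zero:

$$
\begin{array}{cccccc}
&X_{i1}&X_{i2}&X_{i3}&X_{i4}&X_{i5}\\\hline\hline
1:&a&b&a&a&a\\
2:&a&a&b&a&a\\
3:&a&a&a&b&a
\end{array}
$$

They have the same transition counts, so their densities differ only through the outcome probabilities. More generally, let $f_s(a,b)$ be the density of the path with all outcomes zero, covariate $b$ at date $s$, and covariate $a$ at all other dates.

**Lemma 1.** *For $s,t\in\{2,\dots,T-1\}$, the difference $f_s(a,b)-f_t(a,b)$ has the sign of $\big(\varphi(b)-\varphi(a)\big)(\delta_t-\delta_s)$. Suppose that $\varphi$ is nonconstant and that $\delta_2,\dots,\delta_{T-1}$ are not all equal. Then every equivalent structure has the same ties among these time effects, and the same ties among the values of $\varphi$ on $\mathcal X^\circ$.*

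To pass from signs to magnitudes, we use groups of three paths of the following kind.

**Definition.** A *block* on a window of dates $\{t_0,\dots,t_1\}$ consists of three covariate sequences $x^1,x^2,x^3$ that begin and end at $a$ and have the same counts of consecutive pairs. In addition, there must be a positive function $\omega$, distinct positive numbers $U_1,U_2,U_3$, and a positive number $\kappa\ne1$ such that, for all $A>0$,

$$
\prod_{t_0<t<t_1}\frac1{1+AD_tW(x_t^j)}=\omega(A)\,r_j(A),\qquad r_j(A)=\frac{1+U_jA}{1+\kappa U_jA}. \tag{3}
$$

**Lemma 2.**

*(a) Suppose that $\varphi(a)\ne\varphi(b)$ and that three interior dates of a window have distinct time effects. The excursions to $b$ at these dates form a block.*

*(b) Suppose that $\varphi(a),\varphi(b),\varphi(c)$ are distinct and that $\delta_s\ne\delta_{s+1}$. The window $\{s-1,\dots,s+4\}$ carries a block.*

*In both cases, the same three sequences form a block in every structure with the same ties among the interior time effects and among these values of $\varphi$.*

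Both lemmas are proved in Appendix B. To see why blocks are useful, take a nonzero $\gamma\in\mathbb R^3$ orthogonal to $\mathbf 1=(1,1,1)'$ and to $U=(U_1,U_2,U_3)'$, and put $\zeta_j=\kappa U_j\gamma_j$. Then

$$
\gamma'r(A)+A\,\zeta'r(A)=\sum_j\gamma_j(1+U_jA)=0. \tag{4}
$$

Two signed combinations of path probabilities thus differ by exactly the factor $-A$. Changing the final outcome of a path from zero to one multiplies its probability by $A\exp(\rho y_{T-1}+\varphi(x_T)+\delta_T)$. Comparing the two operations cancels $A$ and isolates the final index. The weights $\gamma$ and $\zeta$ depend on unknown parameters, but a second block lets us recover them from the data.

Take two blocks on windows that overlap at most in an endpoint, with the later window ending at $T-1$. Consider the paths that follow sequence $j$ of the first block and sequence $k$ of the second, and have covariate $a$ at all other dates up to $T-1$. Let their outcomes be zero at dates $1,\dots,T-2$, and let them end with

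$$
(y_{T-1},x_T,y_T)=(y,x,z).
$$

Collect their densities in the $3\times3$ matrix $M_z(x,y)$, with rows indexed by $j$ and columns by $k$.

**Lemma 3.** *For $x\in\mathcal X^\circ$, the rank of $M_0(x,y)$ is $m=\min\{3,n_a\}$, where $n_a$ is the number of support points of $\alpha_i$ given $X_{i1}=a$.*

*(a) If $m=3$, put $K(x,y)=M_1(x,y)M_0(x,y)^{-1}$, and let $v$ be the cross product of $\mathbf 1$ and $K(a,0)\mathbf 1$. Then $K(a,0)'v\neq0$ and*

$$
\exp\big(\rho y+\varphi(x)-\varphi(a)\big)=\frac{\|K(x,y)'v\|}{\|K(a,0)'v\|}. \tag{5}
$$

*(b) If $m\le2$, let $\lambda(x,y)$ be the largest real $\lambda$ for which $M_1(x,y)-\lambda M_0(x,y)$ has rank below $m$. Then the left side of (5) equals $\lambda(x,y)/\lambda(a,0)$.*

The proof is in Appendix B. Part (b) is the eigenvalue argument familiar from finite mixtures (Kasahara and Shimotsu, 2009). Part (a) covers all remaining distributions, including continuous ones, and does not recover the distribution of $\alpha_i$. The invertibility it needs is not assumed. It follows from the determinant results in Appendix A.

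**Proposition 2.** *Let Assumptions 2.1–2.4 hold on any covariate space, together with one of the following conditions.*

*(a) The function $\varphi$ is nonconstant, $\delta_2,\delta_3,\delta_4$ are distinct, $\delta_6,\delta_7,\delta_8$ are distinct, and $T\ge10$.*

*(b) The function $\varphi$ takes at least three values. There are dates $s\ge2$ and $s'\ge s+5$ with $\delta_s\ne\delta_{s+1}$ and $\delta_{s'}\ne\delta_{s'+1}$, and $T\ge s'+5$.*

*Then $\rho$ and $\varphi$ are identified for every distribution of types, with the time effects unknown.*

The proof is in Appendix B. The requirement on the time effects in (a) holds for any strictly monotone trend. Condition (b) also covers two-valued seasonal patterns.

**Remark 3.1.** Suppose that $\mathcal X$ is finite and $m=3$. The right side of (5) is then a smooth function of finitely many cell probabilities near their true values. For a given pair of blocks, substituting sample frequencies gives a root-$N$ consistent and asymptotically normal estimator, by the delta method.

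### 3.2 A Necessary and Sufficient Condition

Proposition 2 uses variation in the time effects in two separate windows. In a panel of unlimited length, a single exceptional period is enough. Together with Proposition 1, this gives a complete characterization.

**Proposition 3.** *Consider the linear model with $\mathcal X$ a bounded connected open subset of $\mathbb R^p$, under Lebesgue measure. Let $\beta\ne0$, and suppose that all periods are observed. Then $\beta$ is identified for every distribution of types satisfying Assumptions 2.1–2.4 if and only if $\delta_2,\delta_3,\dots$ are not all equal. In that case $\rho$ is identified as well. If the time effects are not eventually constant, a finite number of periods, depending only on $\delta$, suffices.*

The proof is in Appendix B. The first time effect plays no role, because it can be absorbed into the joint distribution of the type and the initial condition.

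### 3.3 The Minimum Number of Periods without State Dependence

When $\rho=0$, the time effects within a block can be obtained by conditional likelihood, and the second block is unnecessary.

**Proposition 4.** *Consider the model with $\rho=0$ under Assumptions 2.1–2.4, and suppose that $\delta_2,\delta_3,\delta_4$ are distinct.*

*(a) If $T\ge5$, then $\varphi$ is identified on every covariate space and for every distribution of types, with the time effects unknown.*

*(b) Let $T\le4$, let $\mathcal X\subset\mathbb R$ be finite with at least five points, and let $\varphi(x)=\beta x$ with $\beta\ne0$. Suppose that the support of $(\alpha_i,g_i)$, given each initial condition of positive probability, has nonempty interior. Then every $\tilde\beta$ close enough to $\beta$ belongs to an equivalent structure with the same time effects.*

The proof is in Appendix B. Part (a) has an explicit form. Normalize $\delta_2=0$ and put $\gamma_s=1/\prod_{t\ne s}(D_s-D_t)$, where $s,t\in\{2,3,4\}$. Let $n_s^z(a,b)$ be the density of the five-period path with an excursion from $a$ to $b$ at date $s$ and outcomes $(0,0,0,0,z)$. Whenever $\varphi(a)\ne\varphi(b)$,

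$$
\varphi(b)-\varphi(a)=\frac12\log\frac{R(a,b)}{R(b,a)},\qquad R(a,b)=-\frac{\sum_s\gamma_s\,n_s^0(a,b)}{\sum_s\gamma_sD_s\,n_s^1(a,b)}. \tag{6}
$$

### 3.4 Extension

The paths used to identify $\varphi$ in Proposition 2 have zero outcomes at dates $1,\dots,T-1$. This is true in Lemma 1, and in Lemma 3 with $y=0$. The argument therefore applies to absorbing outcomes such as default or exit.

**Corollary 1.** *Under the conditions of Proposition 2, $\varphi$ remains identified if each individual is observed only up to the first date $t\ge1$ with $Y_{it}=1$.*

For such outcomes, conditional logit breaks down once time is included as a control (Allison and Christakis, 2006). Corollary 1 instead uses duration dependence as the source of identification.

The argument also allows longer memory. Suppose that $g_i$ depends on the last $L$ pairs of covariates and outcomes. Treat the first $L$ periods as the initial condition, and impose the analogue of Assumption 2.4, with positive population density at constant covariate paths with zero outcomes.

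**Corollary 2.** *In this model, suppose that $\varphi$ is nonconstant. Suppose also that the time effects are distinct within dates $L+1,\dots,L+3$ and within dates $2L+4,\dots,2L+6$. Then $3L+7$ periods identify $\rho$ and $\varphi$.*

To see this, place one excursion in each group of dates. Each excursion is preceded and followed by at least $L$ periods at $a$. The first $L$ periods, the counts of consecutive $(L+1)$-tuples, and the $L$ periods before date $T$ are then the same for all nine paths. Their feedback probabilities coincide, and the same is true of the single-excursion paths at these dates. This is the only way in which the Markov property enters Lemmas 1 and 3.

## 4 Conclusion

In the logit model with individual-specific, time-invariant Markovian feedback, the time effects determine whether identification of a continuous covariate's coefficient is guaranteed. Without them, two arbitrary coefficients can be indistinguishable at any panel length. With the variation required in Proposition 2(a), ten periods identify a nonconstant covariate effect and state dependence. The covariate may depend on its own lag, and the initial condition may depend on the heterogeneity.

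Several questions remain open. We do not claim that ten periods are minimal when $\rho$ is unknown. When the time effects are eventually constant and Proposition 2 does not apply, our proof uses an unlimited panel. The best attainable estimation rate with a continuous covariate is also unknown, as is the scope for adding time effects to the feedback kernel itself.

## References

Allison, P. D., & Christakis, N. A. (2006). Fixed-effects methods for the analysis of nonrepeated events. *Sociological Methodology*, 36, 155–172.

Arellano, M., & Carrasco, R. (2003). Binary choice panel data models with predetermined variables. *Journal of Econometrics*, 115, 125–157.

Aumann, R. J., & Maschler, M. (1995). *Repeated games with incomplete information*. MIT Press.

Bonhomme, S. (2012). Functional differencing. *Econometrica*, 80, 1337–1385.

Bonhomme, S. (2025). Back to feedback: Dynamics and heterogeneity in panel data. arXiv:2512.17576.

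Bonhomme, S., Dano, K., & Graham, B. S. (2023). Identification in a binary choice panel data model with a predetermined covariate. *SERIEs*, 14. arXiv:2301.05733.

Bonhomme, S., Dano, K., & Graham, B. S. (2025). Moment restrictions for nonlinear panel data models with feedback. arXiv:2506.12569.

Brown, L. D. (1986). *Fundamentals of statistical exponential families*. Institute of Mathematical Statistics.

Chamberlain, G. (1980). Analysis of covariance with qualitative data. *Review of Economic Studies*, 47, 225–238.

Chamberlain, G. (1985). Heterogeneity, omitted variable bias, and duration dependence. In J. J. Heckman & B. Singer (Eds.), *Longitudinal analysis of labor market data*. Cambridge University Press.

Chamberlain, G. (2023). Identification in dynamic binary choice models. *SERIEs*, 14.

Dano, K. (2023). Transition probabilities and moment restrictions in dynamic fixed effects logit models. arXiv:2303.00083.

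Diaconis, P., & Freedman, D. (1980). De Finetti's theorem for Markov chains. *Annals of Probability*, 8, 115–130.

Dobronyi, C., Gu, J., Kim, K. I., & Russell, T. M. (2021). Identification of dynamic panel logit models with fixed effects. arXiv:2104.04590.

Higgins, A., & Jochmans, K. (2023). Identification of mixtures of dynamic discrete choices. *Journal of Econometrics*, 237.

Honoré, B. E., & Kyriazidou, E. (2000). Panel data discrete choice models with lagged dependent variables. *Econometrica*, 68, 839–874.

Honoré, B. E., & Lewbel, A. (2002). Semiparametric binary choice panel data models without strictly exogeneous regressors. *Econometrica*, 70, 2053–2063.

Honoré, B. E., & Weidner, M. (2025). Moment conditions for dynamic panel logit models with fixed effects. *Review of Economic Studies*. arXiv:2005.05942.

Hu, Y., & Shum, M. (2012). Nonparametric identification of dynamic models with unobserved state variables. *Journal of Econometrics*, 171, 32–44.

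Karlin, S. (1968). *Total positivity*. Stanford University Press.

Kasahara, H., & Shimotsu, K. (2009). Nonparametric identification of finite mixture models of dynamic discrete choices. *Econometrica*, 77, 135–175.

Kitazawa, Y. (2022). Transformations and moment conditions for dynamic fixed effects logit models. *Journal of Econometrics*, 229, 350–362.

McLennan, A. (1984). Price dispersion and incomplete learning in the long run. *Journal of Economic Dynamics and Control*, 7, 331–347.

Pigini, C., & Bartolucci, F. (2022). Conditional inference for binary panel data models with predetermined covariates. *Econometrics and Statistics*, 23, 83–104.

Shin, S. (2025). Sufficient statistics for Markovian feedback process and unobserved heterogeneity in dynamic panel logit models. arXiv:2511.02816.

# Appendix

## A Nonsingularity of the Path Matrices

Call a triple $q=(q_1,q_2,q_3)'$ of bounded continuous functions on $(0,\infty)$ a *Chebyshev system* if $\det[q_j(A_l)]\ne0$ whenever $A_1,A_2,A_3$ are distinct.

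**Lemma 4.**

*(a) The triple $r$ in (3) is a Chebyshev system. So is $(A,A^2,A^3)'/\prod_j(1+\kappa U_jA)$.*

*(b) Let $q$ and $\hat q$ be Chebyshev systems, and let $\nu$ be a finite measure on $(0,\infty)$ with at least three support points. Then $\int q\hat q'\,d\nu$ is nonsingular.*

*Proof.* (a) The second claim is the Vandermonde determinant. For the first, take $\lambda\ne0$ and write $\lambda'r(A)=P(A)/\prod_j(1+\kappa U_jA)$, where

$$
P(A)=\sum_j\lambda_j(1+U_jA)\prod_{k\ne j}(1+\kappa U_kA).
$$

The polynomial $P$ is not zero, because

$$
P\big(-1/(\kappa U_j)\big)=\lambda_j(1-1/\kappa)\prod_{k\ne j}(1-U_k/U_j).
$$

Its constant term is $\sum_j\lambda_j$, and its cubic coefficient is $\kappa^2U_1U_2U_3\sum_j\lambda_j$. A nonzero polynomial of degree at most three with three positive roots has constant and cubic coefficients of strictly opposite signs. Hence $P$ has at most two distinct positive roots, which proves the claim.

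(b) The continuous Cauchy–Binet formula, also called the basic composition formula (Karlin, 1968), states that

$$
\det\int q\hat q'\,d\nu=\int_{A_1<A_2<A_3}\det[q_j(A_l)]\,\det[\hat q_k(A_l)]\;d\nu(A_1)\,d\nu(A_2)\,d\nu(A_3).
$$

The region of integration is connected and has positive measure. The integrand is continuous and never vanishes on it, so it has a constant sign. ∎

## B Proofs of Propositions and Lemmas

### Proof of Proposition 1

By shifting $\alpha_i$, we may take $\delta_t=0$ for $t\ge2$.

*Step 1: two mixtures with the same mean odds.* The function $x'(\tilde\beta-\beta)$ maps $\mathcal X$ onto a bounded open interval, which we write as $(\ell,\ell+3\Delta)$. Put

$$
\sigma(x)=\frac{x'(\tilde\beta-\beta)-\ell}{\Delta},\qquad \mathcal X^\circ=\{x:\sigma(x)\notin\{1,2\}\}.
$$

Define a continuous function on $[0,3]$ by

$$
k(\sigma)=\begin{cases}1-\sigma^2,&0\le\sigma\le1,\\ \sigma-1,&1\le\sigma\le2,\\ (3-\sigma)^2,&2\le\sigma\le3.\end{cases}
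$$

For noninteger $\sigma$, we have $0<k(\sigma)<1$ and $1<\sigma+k(\sigma)<3$.

Fix $\eta\in[0,1]$. Each structure will have two types, $j=0,1$, with

$$
(A_0,A_1)=(e^{\eta+\ell+\Delta},e^{\eta+\ell+3\Delta}),\qquad(\tilde A_0,\tilde A_1)=(e^{\eta},e^{\eta+\Delta}).
$$

Writing $\sigma=\sigma(x)$, define probability vectors $u(x)$ and $\tilde u(x)$ by

$$
\sum_ju_j(x)A_j=e^{\eta+\ell+\Delta(\sigma+k(\sigma))},\qquad\sum_j\tilde u_j(x)\tilde A_j=e^{\eta+\Delta k(\sigma)}.
$$

Both are continuous and strictly positive on $\mathcal X^\circ$. By the definition of $\sigma$,

$$
e^{x'\beta}\sum_ju_j(x)A_j=e^{x'\tilde\beta}\sum_j\tilde u_j(x)\tilde A_j=:O(x).
$$

As $\sigma$ tends to $0,1,2,3$, the pair $(u_1,\tilde u_1)$ tends to $(0,1),(0,0),(1,1),(1,0)$, respectively.

*Step 2: posteriors.* Define the probability vectors

$$
h_j(y,x)=u_j(x)\frac{1+A_je^{x'\beta+\rho y}}{1+O(x)e^{\rho y}},\qquad v_j(x,y)=u_j(x)\left(\frac{A_je^{x'\beta}}{O(x)}\right)^y.
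$$

Let $p_j(z\mid y,x)$ be the probability that type $j$ has outcome $z$, given lagged outcome $y$ and covariate $x$. Put

$$
\bar p(z\mid y,x)=\frac{(O(x)e^{\rho y})^z}{1+O(x)e^{\rho y}}.
$$

Direct substitution gives

$$
h_j(y,x)\,p_j(z\mid y,x)=\bar p(z\mid y,x)\,v_j(x,z). \tag{7}
$$

Define $\tilde h,\tilde v,\tilde p$ in the same way for the second structure. They satisfy (7) with the same $\bar p$.

*Step 3: a common observed kernel.* We use the following fact about exponential families (Brown, 1986, Theorem 3.6). Let $S$ be a bounded $\mathbb R^2$-valued statistic on a finite measure space, and suppose that the convex hull of its support has nonempty interior. Then the mean of $S$ under the density proportional to $e^{\lambda'S}$, viewed as a function of $\lambda$, is a homeomorphism from $\mathbb R^2$ onto that interior. Its Jacobian is the covariance matrix of $S$, which is nonsingular.

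Apply this, for each $y$, to $S=(h_1(y,\cdot),\tilde h_1(y,\cdot))$ on $\mathcal X^\circ$. The ratios $h_j/u_j$ and $\tilde h_j/\tilde u_j$ are bounded. By Step 1, the support of $S$ therefore contains all four corners of the unit square, and its convex hull is the square.

For $x\in\mathcal X^\circ$, the point $(v_1(x,y),\tilde v_1(x,y))$ lies in the open square. Hence there is a positive density $Q(\cdot\mid x,y)$ such that, for $j=0,1$,

$$
\int Q(x^+\mid x,y)\,h_j(y,x^+)\,dx^+=v_j(x,y),\qquad\int Q(x^+\mid x,y)\,\tilde h_j(y,x^+)\,dx^+=\tilde v_j(x,y).
$$

By the implicit function theorem, $Q$ is jointly continuous in $(\eta,x,x^+)$ on $[0,1]\times\mathcal X^\circ\times\mathcal X^\circ$. Give type $j$ the kernel

$$
g_j(x^+\mid x,y)=Q(x^+\mid x,y)\frac{h_j(y,x^+)}{v_j(x,y)}, \tag{8}
$$

and define $\tilde g_j$ in the same way. These kernels integrate to one and are positive and continuous on $\mathcal X^\circ$. For $x\notin\mathcal X^\circ$, choose any density.

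*Step 4: the observed distribution.* Let $h^*$ and $\bar p^*$ be defined like $h$ and $\bar p$, with $\rho y+\delta_1$ in place of $\rho y$. They satisfy (7) for the first period, with the same $v$. Let the type and $(Y_{i0},X_{i1})$ have joint density $h_j^*(y_0,x_1)/(2|\mathcal X|)$, where $|\mathcal X|$ is the volume of $\mathcal X$.

Applying (7) and (8) alternately, the joint density of type $j$ and a path of any length $T$ is

$$
\frac{\bar p^*(y_1\mid y_0,x_1)}{2|\mathcal X|}\left[\prod_{t=2}^TQ(x_t\mid x_{t-1},y_{t-1})\,\bar p(y_t\mid y_{t-1},x_t)\right]v_j(x_T,y_T).
$$

Summing over $j$ removes the last factor. What remains is the same in both structures.

Finally, draw $\eta$ uniformly from $[0,1]$ in both structures. They remain equivalent, and $\alpha_i$ now has a density. Joint continuity bounds the kernels and initial densities on compact sets, uniformly over types. Assumption 2.4 therefore holds. ∎

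### Proof of Lemma 1

The paths defining $f_s(a,b)$ for $2\le s\le T-1$ have the same first period and the same transition counts. By (2), there is a nonzero finite measure $\nu$, not depending on $s$, such that

$$
f_s(a,b)=\int\frac{1+AD_sW(a)}{1+AD_sW(b)}\,d\nu(A).
$$

The integrand is strictly decreasing in $D_s$ if $W(b)>W(a)$, strictly increasing if $W(b)<W(a)$, and constant otherwise. This proves the sign statement.

The sign of $(\varphi(b)-\varphi(a))(\delta_t-\delta_s)$ is thus the same in all equivalent structures. Under the stated conditions it is nonzero for some $a,b,s,t$. Fixing that pair $(a,b)$ determines the ties among the time effects. Fixing that pair $(s,t)$ determines the ties among the values of $\varphi$. ∎

### Proof of Lemma 2

(a) Let the three dates be $s_1,s_2,s_3$. Each sequence contains one pair $(a,b)$, one pair $(b,a)$, and otherwise only pairs $(a,a)$. Equation (3) holds with $U_j=D_{s_j}W(a)$ and $\kappa=W(b)/W(a)$.

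(b) If $\delta_s,\delta_{s+1},\delta_{s+3}$ are distinct, apply (a). Otherwise, label the dates $s$ and $s+1$ as $t$ and $t'$ so that $\delta_t\ne\delta_{t'}=\delta_{s+3}$. Take the three sequences with

$$
(x_t,x_{t'},x_{s+3})=(a,b,c),\quad(b,a,c),\quad(c,a,b),
$$

and covariate $a$ at all other dates. Each has one excursion to $b$ and one to $c$, so their counts agree. The three displayed dates contribute

$$
\frac{1+AD_{t'}W(x_t)}{1+AD_tW(x_t)}\prod_{x\in\{a,b,c\}}\frac1{1+AD_{t'}W(x)}
$$

to the product in (3). Thus (3) holds with $U=D_{t'}(W(a),W(b),W(c))'$ and $\kappa=D_t/D_{t'}$.

Both constructions use only the pattern of ties, which proves the last claim. ∎

### Proof of Lemma 3

Write $e=(x,y)$ and $B_e=\exp(\rho y+\varphi(x)+\delta_T)$. Let $r$ and $\hat r$ be the triples of the two blocks. For given $e$, the nine paths have the same first period and the same transition counts. By (2) and (3),

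$$
M_z(e)=\int r(A)\,\hat r(A)'\,(AB_e)^z\,d\nu_e(A),\qquad z=0,1. \tag{9}
$$

Here $\nu_e$ is the distribution of $A_i$ weighted by $w_i(a,0)$ and by the remaining common factors in (2). These factors are strictly positive and do not depend on $z$. Hence every $\nu_e$ has the same support as $A_i$ given $X_{i1}=a$. Since $r$ and $\hat r$ are bounded above and away from zero, $\nu_e$ is finite and has a finite first moment.

*One or two support points.* Let them be $A_1,\dots,A_m$. By Lemma 4(a), the $3\times m$ matrices $\mathbf R=[r_j(A_l)]$ and $\hat{\mathbf R}=[\hat r_k(A_l)]$ have rank $m$. By (9), $M_0(e)$ has rank $m$, and

$$
M_1(e)-\lambda M_0(e)=\mathbf R\,\operatorname{diag}\big(\nu_e(\{A_l\})(A_lB_e-\lambda)\big)\,\hat{\mathbf R}'.
$$

The rank falls below $m$ exactly when $\lambda=A_lB_e$ for some $l$. Therefore $\lambda(e)=B_e\max_lA_l$, which proves (b).

*At least three support points.* By Lemma 4, $M_0(e)$ is nonsingular. Take $\gamma$ and $\zeta$ as in (4) for the first block. Both are nonzero and orthogonal to $\mathbf 1$. Multiplying (4) by $\hat r'$ and integrating gives $\gamma'M_0(e)+B_e^{-1}\zeta'M_1(e)=0$. Equivalently,

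$$
K(e)'\zeta=-B_e\gamma. \tag{10}
$$

In particular, $\zeta$ is orthogonal to both $\mathbf 1$ and $K(e)\mathbf 1$.

We claim that only multiples of $\zeta$ have this property. Let $\bar\zeta$ be orthogonal to $\mathbf 1$ and $K(e)\mathbf 1$, and put $\bar\gamma=-K(e)'\bar\zeta/B_e$. Then $\bar\gamma'\mathbf 1=0$. By (9), the function

$$
\psi(A)=\sum_j(\bar\gamma_j+A\bar\zeta_j)\,r_j(A)
$$

satisfies $\int\psi\,\hat r\,d\nu_e=0$.

Now $r_j=1/\kappa+(1-1/\kappa)/(1+\kappa U_jA)$, and both $\bar\gamma$ and $\bar\zeta$ sum to zero. Hence

$$
\psi(A)=\Big(1-\frac1\kappa\Big)\sum_j\frac{\bar\gamma_j+A\bar\zeta_j}{1+\kappa U_jA}.
$$

Over the common denominator $\prod_j(1+\kappa U_jA)$, the numerator has degree at most three and vanishes at $A=0$. So $\psi$ is a linear combination of the second Chebyshev system in Lemma 4(a). Lemma 4(b) then forces $\psi\equiv0$.

The three poles are distinct, so each residue vanishes, and $\bar\zeta_j=\kappa U_j\bar\gamma_j$ for every $j$. It follows that $\bar\gamma$ is orthogonal to both $\mathbf 1$ and $U$. Hence $\bar\gamma$ is a multiple of $\gamma$, and $\bar\zeta$ is a multiple of $\zeta$. This proves the claim.

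By the claim, $\mathbf 1$ and $K(a,0)\mathbf 1$ are linearly independent, and their cross product $v$ is a nonzero multiple of $\zeta$. By (10), $\|K(e)'v\|$ equals $B_e$ times a positive constant that does not depend on $e$. This gives (5). ∎

### Proof of Proposition 2

Discard any periods beyond the stated minimum. Since $\varphi$ is continuous and $\mathcal X^\circ$ is dense, we can choose $a,b$ (and, under (b), also $c$) in $\mathcal X^\circ$ with distinct values of $\varphi$.

Under (a), Lemma 2(a) gives blocks on $\{1,\dots,5\}$ and $\{5,\dots,9\}$. Under (b), Lemma 2(b) gives blocks on $\{s-1,\dots,s+4\}$ and $\{s'-1,\dots,s'+4\}$. In both cases the windows overlap at most in an endpoint, and the later one ends at $T-1$.

Take any equivalent structure, with parameters $(\tilde\rho,\tilde\varphi,\tilde\delta)$. By Lemma 1 it has the same ties. By Lemma 2, the same sequences are blocks for it. The matrices $M_z(x,y)$ coincide in the two structures, and the formulas in Lemma 3 depend only on these matrices. Thus

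$$
\rho y+\varphi(x)-\varphi(a)=\tilde\rho y+\tilde\varphi(x)-\tilde\varphi(a)
$$

for all $x\in\mathcal X^\circ$ and $y\in\{0,1\}$. By continuity, the equality extends to $\mathcal X$. ∎

### Proof of Proposition 3

Necessity is Proposition 1. If $\delta$ is not eventually constant, then $\delta_s\ne\delta_{s+1}$ for infinitely many $s$, and Proposition 2(b) applies.

It remains to treat the case $\delta_s\ne\delta_{s+1}=\delta_{s+2}=\cdots$ for some $s\ge2$. Take a structure that is equivalent over all periods, and mark its objects with tildes. By Lemma 1, its time effects have the same pattern. Put $\kappa=D_s/D_{s+1}\neq 1$ and fix $a\in\mathcal X^\circ$.

*Step 1: $\kappa$ and $\rho$.* Hold the covariate at $a$. Over $s+2$ periods, compare the path whose only positive outcome is at date $s$ with the path whose only positive outcome is at date $s+1$. They have the same transition counts and the same denominators in (2). The ratio of their densities is $\kappa$.

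Next, over $s+3$ periods, compare the paths with zero outcomes through date $s$, followed by $(0,1,1)$ or by $(1,0,1)$. As in Shin (2025), the ratio of their densities is $e^\rho$. Hence $\tilde\kappa=\kappa$ and $\tilde\rho=\rho$.

*Step 2: four histories.* Take $d\in\mathbb R^p$ small enough that $b_j=a+jd$ lies in $\mathcal X^\circ$ for $j=0,1,2,3$. Define a history $H_j$ as follows. Outcomes are zero at dates $1,\dots,s+6$. The values $b_0,\dots,b_3$ occupy the dates $s,s+2,s+4,s+6$, with $b_j$ at date $s$. The covariate equals $a$ at every other date through $s+7$.

The four histories have the same transition counts. As in Lemma 2(b), their outcome probabilities are a common positive function of the type times

$$
r_j(A)=\frac{1+U_0q^jA}{1+\kappa U_0q^jA},\qquad U_0=D_{s+1}e^{a'\beta},\quad q=e^{d'\beta}.
$$

Let $P_j$ be the finite measure on continuations $(y_{s+7},x_{s+8},y_{s+8},\dots)$ whose finite-dimensional densities are $f(H_j,\cdot)$. It is the same in both structures. By (2),

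$$
P_j=\int r_j(A)\,P_\xi\,d\nu(\xi),
$$

where $P_\xi$ is the distribution of the continuation for type $\xi$, and $\nu$ is a nonzero finite measure that does not depend on $j$.

*Step 3: the continuation reveals the fixed effect.* Put $I_t=\rho Y_{t-1}+X_t'\beta+\delta_t$, which is bounded. Under $P_\xi$, the variables $Y_t-F(\alpha+I_t)$ are bounded martingale differences, so their averages tend to zero almost surely. For $\alpha^*\ne\alpha$, the difference $F(\alpha+I_t)-F(\alpha^*+I_t)$ has the sign of $\alpha-\alpha^*$ and is bounded away from zero.

Consequently, $\alpha$ is almost surely the supremum of the rational numbers $\alpha^*$ for which the averages of $Y_t-F(\alpha^*+I_t)$ have a positive lower limit. There is therefore a measurable function $\hat A$ of the continuation such that $\hat A=A$ almost surely under every $P_\xi$. It follows that

$$
\frac{dP_j}{dP_0}=\frac{r_j(\hat A)}{r_0(\hat A)}\qquad P_0\text{-almost everywhere}.
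$$

The same argument applies to the other structure. Choose one continuation at which all these identities hold. We obtain positive numbers $A,\tilde A,\lambda$ with

$$
r_j(A)=\lambda\,\tilde r_j(\tilde A),\qquad j=0,1,2,3. \tag{11}
$$

*Step 4: cross-ratios.* The sequence $r_j(A)$ is constant in $j$ exactly when $q=1$. By (11), $q=1$ if and only if $\tilde q=1$.

Suppose that $q\ne1$. The numbers $r_j(A)$ are the images of $1,q,q^2,q^3$ under a nondegenerate Möbius map. Such maps preserve cross-ratios, as does multiplication by $\lambda$. The cross-ratio of $1,q,q^2,q^3$ is

$$
\frac{(1-q^2)(q-q^3)}{(q-q^2)(1-q^3)}=1+\frac1{q+1+q^{-1}}.
$$

Hence (11) implies that $\tilde q=q$ or $\tilde q=1/q$. The sequence $r_j(A)$ increases in $j$ exactly when $(1-\kappa)(q-1)>0$. Since $\tilde\kappa=\kappa$ and $\lambda>0$, the case $\tilde q=1/q$ is impossible.

Thus $d'\tilde\beta=d'\beta$ for all small $d$, and so $\tilde\beta=\beta$. ∎

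### Proof of Proposition 4

**(a)** Use the first five periods, and normalize $\delta_2=0$. Consider the paths with constant covariate whose only positive outcome is at date $s\in\{2,3,4\}$. They have the same transition counts and, since $\rho=0$, the same denominators in (2). Their densities are proportional to $D_s$. Hence $D_2,D_3,D_4$ and the weights $\gamma_s$ are identified.

As in Lemma 1, there is a nonzero measure $\nu$ such that

$$
n_s^z(a,b)=\int r_s(A)\big(AD_5W(a)\big)^z\,d\nu(A),\qquad r_s(A)=\frac{1+AD_sW(a)}{1+AD_sW(b)}.
$$

The weights $\gamma_s$ compute a second divided difference in $D$. Therefore

$$
\sum_s\gamma_s\big(1+AD_sW(b)\big)r_s(A)=0
$$

and

$$
\sum_s\gamma_sr_s(A)=\Big(1-\frac{W(a)}{W(b)}\Big)\frac{A^2W(b)^2}{\prod_s(1+AD_sW(b))}.
$$

By the second identity, $\sum_s\gamma_sn_s^0(a,b)=0$ if and only if $\varphi(a)=\varphi(b)$. Otherwise, integrating the first identity shows that $R(a,b)$ is well defined and equals $W(b)/(W(a)D_5)$. Exchanging $a$ and $b$ gives (6).

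**(b)** It suffices to take $T=4$. Fix an initial condition with $X_{i1}=x_1$. For a function $\psi$ on paths of length $t\le4$, write its expectation given $(A,g)$ as

$$
E_{A,g}[\psi]=\sum_n\Lambda_n^\psi(A)\,g^n.
$$

Here $n$ ranges over transition counts, and $g^n$ is the corresponding product of transition probabilities.

A *cell* is the set of all paths with a given covariate sequence, given transition counts and a given final outcome. Within a cell, probabilities are proportional to $\exp(\sum_s\delta_sy_s)$. Let $\mathcal N_t$ be the space of functions $\psi$ such that $\psi\cdot\exp(\sum_s\delta_sy_s)$ sums to zero on every cell. This space does not depend on $\beta$, and its elements have expectation zero for all $(A,g)$. We first prove the converse by induction on $t$. The case $t=1$ is immediate.

*Step 1: if every $\Lambda_n^\psi$ vanishes, then $\psi\in\mathcal N_t$.* The counts and $x_1$ determine the final covariate and the multiset of covariate values. For $t\le3$, they therefore determine the covariate sequence. For $t=4$, the only possible ambiguity is an exchange of $x_2$ and $x_3$. Comparing consecutive pairs shows that this occurs only for $(a,b,a,a)$ and $(a,a,b,a)$.

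If $n$ admits one covariate sequence, its two cells contribute a common factor times $1$ and times $A$. Both cell sums must then vanish. If $n$ admits two sequences, the equation $\Lambda_n^\psi=0$ becomes

$$
\ell_1(A)\big(1+AD_2W(a)\big)\big(1+AD_3W(b)\big)+\ell_2(A)\big(1+AD_2W(b)\big)\big(1+AD_3W(a)\big)=0.
$$

The functions $\ell_1,\ell_2$ are affine, and their coefficients are nonzero multiples of the four cell sums. Because $D_2\ne D_3$ and $W(a)\ne W(b)$, the two quadratics have no common root. Hence $\ell_1=\ell_2=0$.

*Step 2: an identity among coefficients.* Suppose that $E_{A,g}[\psi]$ coincides, for all $(A,g)$, with the expectation of a function of the first $t-1$ periods. Fix $n$, let $\mathcal S$ be the set of covariate values it visits, and take $z\notin\mathcal S$. We claim that

$$
\Lambda_n^\psi=\sum_{n'}\Lambda_{n'}^\psi. \tag{12}
$$

The sum is over the distinct counts obtained by taking a path with counts $n$ and replacing its final covariate by $z$.

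Both expectations are polynomials in $g$, so their equality extends to kernels with zero entries. Treat the transition probabilities within $\mathcal S$ as free variables, send the remaining mass to $z$, and make $z$ absorbing. A path that first reaches $z$ before date $t$ contributes a polynomial of degree at most $t-2$. So does any function of the first $t-1$ periods. A path that first reaches $z$ at date $t$ has final feedback factor $1-\sum_{x\in\mathcal S}g(x\mid x_{t-1},y_{t-1})$. Comparing coefficients of the monomial $g^n$, which has degree $t-1$, gives (12).

*Step 3: the induction.* Let $\psi$ have expectation zero for all $(A,g)$. Call $n$ *fresh* if its final covariate value is visited only at date $t$. Since $t-1\le3$, a fresh $n$ corresponds to a cell $H$ of length $t-1$ and a value $z$ not visited by $H$. Choose a representative path in $H$, and let $\omega_H(A)$ be the product of its outcome probabilities. Then, for some constants $\lambda_{H,z}$ and $\lambda'_{H,z}$,

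$$
\Lambda_{(H,z)}^\psi(A)=\omega_H(A)\big[\lambda_{H,z}+\lambda'_{H,z}F(\alpha+\beta z+\delta_t)\big].
$$

At least two values are unvisited by $H$. For fresh $n$, the sum in (12) has exactly one term, so the displayed expression is the same for all unvisited $z$. The constant function and two distinct translates of $F$ are linearly independent. Hence $\lambda'_{H,z}=0$, and $\lambda_{H,z}=\lambda_H$ does not depend on $z$.

Let $\psi^\circ$ be the function of the first $t-1$ periods that equals $\lambda_H$ on the representative of each $H$ and is zero elsewhere. All fresh coefficients of $\psi-\psi^\circ$ vanish. Step 2 applies to $\psi-\psi^\circ$, every $n$ leaves some value unvisited, and every $n'$ in (12) is fresh. So all coefficients of $\psi-\psi^\circ$ vanish, and Step 1 gives $\psi-\psi^\circ\in\mathcal N_t$.

It follows that $\psi^\circ$ has expectation zero, so $\psi^\circ\in\mathcal N_{t-1}$ by induction. Every cell of length $t$ is a disjoint union of cells of length $t-1$, each extended by the same $(x_t,y_t)$. Thus $\psi^\circ\in\mathcal N_t$, and hence $\psi\in\mathcal N_t$.

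*Step 4: equivalent structures.* Let $p_\beta(\alpha,g)$ be the vector of four-period path probabilities. We have shown that, for every $\beta\ne0$, these vectors span the same space $\mathcal V=\mathcal N_4^\perp$.

Let $\mu$ be the distribution of $(\alpha_i,g_i)$ given the initial condition. The map $p_\beta$ is analytic, and the support of $\mu$ has nonempty interior. Hence $\int p_\beta p_\beta'\,d\mu$ is positive definite on $\mathcal V$. For $\tilde\beta$ near $\beta$, the equation

$$
\Big(\int p_{\tilde\beta}\,p_{\tilde\beta}'\,d\mu\Big)\lambda=\int(p_\beta-p_{\tilde\beta})\,d\mu
$$

therefore has a solution $\lambda\in\mathcal V$, and this solution tends to zero as $\tilde\beta\to\beta$.

Since $p_{\tilde\beta}$ is bounded, the measure $d\tilde\mu=(1+\lambda'p_{\tilde\beta})\,d\mu$ is positive for $\tilde\beta$ close enough to $\beta$. It satisfies $\int p_{\tilde\beta}\,d\tilde\mu=\int p_\beta\,d\mu$, and summing the coordinates shows that it has mass one. Carrying out this construction for each of the finitely many initial conditions, with their probabilities unchanged, gives an equivalent structure with coefficient $\tilde\beta$. ∎
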